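\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Coupon Allocation without Submodularity:\\ A Correlated Rounding Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many customers buy a product only after several, or most, of their friends have bought it. Cascades of this kind are far from submodular, and they are notoriously difficult to optimize under a hard budget. In Tang's coupon allocation problem, however, the company may randomize, and its budget has to hold only in expectation. We show that this feature can take the place of submodularity. Suppose that each user listens to at most $\Delta$ friends, that thresholds are arbitrary, and that the cascade runs for $T$ rounds. We compute in polynomial time a policy that is optimal within a factor of $(1+o(1))\Delta^{T-1}\ln\Delta$, whatever the size of the network. For every fixed $T$ we prove that it is NP-hard to improve this factor, even in its leading constant. For one round of majority rule the optimal factor is $(1+o(1))\ln\Delta$. The same arguments show that the densest subhypergraph problem with arbitrary monotone rewards and hyperedges of size at most $k$ has approximation threshold $(1+o(1))\ln k$. The best factor previously known in terms of $k$ was $k$.
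\end{abstract}

\section{Introduction}
A coupon campaign on a social network pays off when those who redeem a coupon draw in others who never received one. Tang \cite{tang} models such a campaign as follows. The company draws an allocation of coupons from a lottery of its choice, called a policy. Each recipient redeems her coupon with a probability that depends on its value, and the redeemers start a cascade. The expected cascade is to be maximized, subject to a bound on the \emph{expected} value of the redeemed coupons.

Most work on the related influence maximization problem (IM) assumes a submodular cascade. Tang points out that this fails when a user waits for a majority of her friends. He therefore assumes only that the cascade is within a factor $1\pm\epsilon$ of a submodular function. Majority rule, however, need not satisfy this assumption for any useful $\epsilon$. Let $n-2$ users have the same two friends, and let each of them buy when both friends do. Either friend alone produces a cascade of size $1$, and together they produce one of size $n$. This forces $(1-\epsilon)/(1+\epsilon)\le 2/n$.

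The same example suggests another route. Suppose that coupons cost $1$ and are always redeemed, and that the budget is $1/n$. A policy that treats users independently earns $O(1/n)$. A policy that offers coupons to both friends \emph{together}, with probability $1/(2n)$, earns $1/2$. So a budget that holds in expectation lets the company pay for complementary seeds at a linear price. This raises a question: \emph{with such a budget, how well can coupons be allocated when no form of submodularity is assumed?}

In this paper, we answer the question for threshold cascades with a bounded number $T$ of rounds. Each user listens to at most $\Delta$ friends, but may have any number of followers. Our contributions are the following.

(1) We give a polynomial-time algorithm with approximation factor
\[\Delta^{T-1}\big(\ln\Delta+O(\ln^{2/3}\Delta)\big)\]
for arbitrary, possibly random, thresholds (Theorem \ref{thm:alg}). Under a hard budget no factor independent of $n$ is possible, even for $\Delta=2$ and $T=1$, unless the Exponential Time Hypothesis (ETH) fails.

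(2) We prove that the factor $(1-\epsilon)\Delta^{T-1}\ln\Delta$ is NP-hard for every $T$, every $\epsilon>0$ and all large $\Delta$ (Theorem \ref{thm:hard}). For $T=1$ this holds under majority rule.

(3) We determine the approximation threshold of the densest subhypergraph problem with monotone partial rewards (Theorem \ref{thm:swamp}).

Table \ref{symbol} collects the main symbols.

\begin{table}[t]\centering
\caption{Symbols.}\label{symbol}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline\hline
$N(w)$, $t_w$ & the friends and the threshold of user $w$\\ \hline
$\Delta$, $T$ & the bound on $|N(w)|$ and the number of rounds\\ \hline
$d_S(v)$ & the coupon given to $v$ by allocation $S$\\ \hline
$f(S)$, $c(S)$ & the expected cascade and expected cost of $S$\\ \hline
$x_{vd}$ & the fractional offer to $v$ of a coupon worth at least $d$\\ \hline
$\xi_v$, $s$ & the private clock of $v$ and the common scale\\ \hline
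$\tau_w^i$ & the least scale at which $w$ is active after round $i$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
Kempe et al.\ \cite{kkt} approximate IM within $1-1/e$ for submodular cascades, and show that fixed thresholds make it NP-hard within $n^{1-\epsilon}$. Strong hardness persists in very restricted models \cite{st}. A single round on a bipartite network is already hard to approximate \cite{agt}. For the problem of activating all users in a bounded number of rounds, Charikar et al.\ \cite{cnw} obtain a factor that is sublinear in $n$. The guarantees for approximately submodular functions in \cite{hs,tang} deteriorate once $\epsilon$ exceeds the reciprocal of the number of seeds or users. We keep the policy problem of \cite{tang}, but we use the network itself rather than a value oracle.

The closest algorithmic results concern one round and the ratio of reward to cost. Zhou et al.\ \cite{zhou} solve this problem for convex rewards. For arbitrary monotone rewards, Bengali et al.\ \cite{swamp} prove NP-hardness and obtain the factor $k$, where $k$ corresponds to our $\Delta$. For threshold rewards the problem is also known as minimum density sub-collection. The bounds given for it in \cite{shi,ran} contain a product of two logarithms that grow with the instance. We know of no earlier tight bound for these problems, and of no such result for several rounds.

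Several of our ingredients have precedents. Our threshold constraint is a knapsack-cover inequality of the kind used in \cite{bgk}. Sweeping a common scale through an LP solution goes back to Charikar \cite{charikar}, and private clocks appear in \cite{dlt,bns}. Our reduction uses the biased long code \cite{ds} and influence decoding \cite{kkmo}.

\section{Preliminaries}
\subsection{Coupon Adoption and Propagation Model}
The users are $\mathcal V=\{1,\dots,n\}$ and the coupon values are $\mathcal D=\{1,\dots,m\}$. A user $v$ who is offered $d$ redeems it, and becomes a seed, with probability $p_v(d)\in(0,1]$, independently of the other users. We assume that $p_v(d)$ is nondecreasing in $d$. The value $0$ stands for no coupon, and $p_v(0)=0$. The expected cost of the offer is $c_v(d)=d\,p_v(d)$, which is also nondecreasing.

Each user $w$ has a set $N(w)$ of at most $\Delta$ friends, where $\Delta\ge2$. Friendship is directed. She also has an integer threshold $t_w\ge1$. The vector of thresholds is independent of the redemptions, and may follow any distribution that we can sample. Given a seed set $U$, let $A_0=U$ and
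\[A_i=U\cup\{w:|N(w)\cap A_{i-1}|\ge t_w\}.\]
These sets increase with $i$, so we may assume $T\le n$. The cascade of $U$ is $\gamma(U)=\E|A_T|$. \emph{Majority rule} is the case $t_w=\lfloor|N(w)|/2\rfloor+1$. Random thresholds express any nondecreasing response to the number of active friends that vanishes at zero.

\subsection{Two Tools for the Lower Bound}
A \emph{2-to-1 game} is a bipartite multigraph with edge set $E$ in which each edge $e=(u,v)$ carries a map $\pi_e:[2R]\to[R]$ whose fibers have size two. A labeling $L$ gives each left vertex $u$ a label in $[R]$ and each right vertex $v$ a label in $[2R]$. It satisfies $e$ if $\pi_e(L(v))=L(u)$.

\begin{fact}[\cite{dkkms,kms}]\label{fact:game}
For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games in which some labeling satisfies a $1-\zeta$ fraction of the edges (YES) from those in which no labeling satisfies more than a $\zeta$ fraction (NO).
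\end{fact}

We identify sets with their indicator vectors. Let $\mu_b$ be the law of a random set that contains each element independently with probability $b$. For a function $F$ on a product space, $\Inf_j(F)$ is the expected variance of $F$ when only coordinate $j$ is resampled. Equivalently, it is the squared $L^2$ distance from $F$ to the functions that do not depend on $j$.

\begin{fact}[{\cite[Theorem 1.14 and Proposition 1.15]{mossel}}]\label{fact:mossel}
Let $(Y_j,Z_j)_{j\in[R]}$ be independent copies of a pair of nonconstant bits with correlation $\rho\in[0,1)$. For every $\epsilon'>0$ there is an $\iota>0$, depending only on $\epsilon'$ and the law of the pair, such that all $F,G:\{0,1\}^R\to[0,1]$ with $\max_j\Inf_j(F)\le\iota$ satisfy
\[\E[F(Y)G(Z)]\le\big(\E F(Y)\cdot\E G(Z)\big)^{1/(1+\rho)}+\epsilon'.\]
\end{fact}

In \cite{mossel} the main term is the probability that two $\rho$-correlated Gaussians fall in half-lines of measures $\E F$ and $\E G$. Gaussian hypercontractivity \cite[Chapter 11]{od} bounds that probability by the term above.

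\section{Problem Statement}
An allocation $S$ gives each user $v$ one value $d_S(v)\in\{0,\dots,m\}$, so the attention constraint of \cite{tang} is built in. Its cost is $c(S)=\sum_vc_v(d_S(v))$. Its expected cascade is $f(S)=\E[\gamma(U)]$, where $U$ is the set of redeemers.

\begin{definition}[Feasible Policy]
A policy $\Theta$ is a probability distribution $(\theta_S)$ over allocations. It is feasible for budget $B$ if $\sum_S\theta_Sc(S)\le B$.
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\textbf{P.A:} \emph{Maximize} $f(\Theta)=\sum_S\theta_Sf(S)$\\
\textbf{subject to:} $\Theta$ is a feasible policy.
\end{minipage}}
\end{center}

We write $\OPT$ for the optimum, and call $\OPT/f(\Theta)$ the approximation factor of $\Theta$. An algorithm specifies a policy by giving a procedure that samples from it.

We first replace the randomness of the users by a short list of scenarios. Give each user $v$ an independent reservation value $r_v\in\{1,\dots,m+1\}$ with $\Pr[r_v\le d]=p_v(d)$ for $d\in\mathcal D$. A \emph{scenario} $\omega$ fixes all reservation values and thresholds. In scenario $\omega$ the seeds of $S$ are $\{v:r_v\le d_S(v)\}$, and we write $f_\omega(S)$ for the resulting $|A_T|$. Thus $f(S)=\E_\omega f_\omega(S)$.

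\begin{lemma}\label{lem:sample}
For $\eta\in(0,1)$ we can draw a list $\Omega$ of $O(\eta^{-2}n^3m\log(m+1))$ scenarios with weights $\lambda_\omega>0$ such that, with probability at least $1-2^{-n}$, the function $\hat f=\sum_{\omega\in\Omega}\lambda_\omega f_\omega$ satisfies $(1-\eta)f(S)\le\hat f(S)\le(1+\eta)f(S)$ for all $S$.
\end{lemma}
\begin{proof}
We use standard importance sampling. Pick $(v,d)\in\mathcal V\times\mathcal D$ uniformly, and draw $\omega$ conditioned on $r_v\le d$. The density of this draw with respect to the true law is
\[h(\omega)=\frac1{nm}\sum_{v,d}\frac{\mathbf 1[r_v\le d]}{p_v(d)}.\]
If $f_\omega(S)>0$, then some $v$ has $r_v\le d_S(v)$. Since $f(S)\ge p_v(d_S(v))$, this gives $h(\omega)\ge1/(nmf(S))$. Hence $f_\omega(S)/h(\omega)$ has mean $f(S)$ and lies in $[0,n^2mf(S)]$.

Take $J$ independent draws, with weights $\lambda_\omega=1/(Jh(\omega))$. By the Chernoff bound, a given $S$ violates the claim with probability at most $2\exp(-\eta^2J/(3n^2m))$. A union bound over the $(m+1)^n$ allocations finishes the proof.
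\end{proof}

\section{An Approximate Solution}
Consider the following problem. The variables $x_{vd}$ are shared by all scenarios. Each $\omega\in\Omega$ has its own variables $y_w^i,z_w^i\in[0,1]$ and its own constraints (C3)--(C5), for all $w\in\mathcal V$ and $1\le i\le T$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{P.B:} \emph{Maximize} $\sum_{\omega\in\Omega}\lambda_\omega\sum_wz_w^T(\omega)$\\
\textbf{subject to:}
\[\begin{cases}
1\ge x_{v1}\ge\dots\ge x_{vm}\ge x_{v,m+1}=0\quad\forall v&\text{(C1)}\\
\sum_{v,d}\big(c_v(d)-c_v(d-1)\big)x_{vd}\le B&\text{(C2)}\\
z_w^0=x_{w,r_w}&\text{(C3)}\\
z_w^i\le z_w^0+y_w^i&\text{(C4)}\\
t_w\,y_w^i\le\sum_{u\in N(w)}\min\{z_u^{i-1},y_w^i\}&\text{(C5)}
\end{cases}\]
\end{minipage}}
\end{center}

With an auxiliary variable for each minimum, this is a linear program of polynomial size.

\begin{lemma}\label{lem:relax}
The optimum of \textbf{P.B} is at least $\hat f(\Theta)$ for every feasible policy $\Theta$.
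\end{lemma}
\begin{proof}
Draw $S$ from $\Theta$ and put $x_{vd}=\Pr[d_S(v)\ge d]$. Then (C1) holds, and the left side of (C2) is the expected cost. In a fixed scenario, let $z_w^i=\Pr[w\in A_i]$, and let $y_w^i$ be the probability of the event $\mathcal A=\{|N(w)\cap A_{i-1}|\ge t_w\}$. Constraints (C3) and (C4) are immediate. For (C5), take expectations in
\[t_w\mathbf 1_{\mathcal A}\le\sum_{u\in N(w)}\mathbf 1[u\in A_{i-1}]\,\mathbf 1_{\mathcal A}.\]
The objective value of this solution is $\hat f(\Theta)$.
\end{proof}

\subsection{Algorithm Design}
We solve \textbf{P.B} and round it with two sources of randomness. A common heavy-tailed scale $s$ makes offers occur together, which serves the users who need most of their friends. Private clocks $\xi_v$ spread the offers out, which serves the users who need a few friends out of many. Put
\[\eta=\min\{1/2,(\ln\Delta)^{-1/3}\},\qquad\Lambda=\ln(1+\Delta)+\eta^{-2}.\]

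\begin{algorithm}[h]
\caption{Correlated Rounding}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\Omega$ as in Lemma \ref{lem:sample} and solve \textbf{P.B}.
\STATE For each $v$, draw an independent exponential variable $\mathcal E_v$ of mean $1$, and set $\xi_v=\eta^2/\Delta+\min\{\mathcal E_v,\eta^2\}$.
\STATE Independently draw $s\ge0$ with $\Pr[s\ge a]=1/(1+\Lambda a)$ for $a\ge0$.
\STATE Offer each $v$ the largest $d\in\mathcal D$ with $\xi_v\le s\,x_{vd}$, if there is one.
\end{algorithmic}
\end{algorithm}

Line 1 is run once. Lines 2--4 are the policy.

\begin{lemma}\label{lem:cost}
The policy satisfies $\Pr[d_S(v)\ge d]\le x_{vd}$ for all $v$ and $d$. In particular, it is feasible.
\end{lemma}
\begin{proof}
We have
\[\E[1/\xi_v]\le\int_0^{\eta^2}\frac{da}{\eta^2/\Delta+a}+\eta^{-2}=\Lambda.\]
By (C1), $d_S(v)\ge d$ exactly when $\xi_v\le sx_{vd}$. This has probability $\E[x_{vd}/(x_{vd}+\Lambda\xi_v)]\le x_{vd}$. Feasibility follows because the coefficients in (C2) are nonnegative.
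\end{proof}

\subsection{Analysis of the Rounding}
Fix a scenario and the clocks, and let $s$ grow from $0$. Let $\tau_w^i$ be the least $s$ at which $w\in A_i$. Let $\sigma_w^i$ be the $t_w$-th smallest of the values $\tau_u^{i-1}$, $u\in N(w)$. Either quantity is infinite if it does not exist. Then
\[\tau_w^0=\xi_w/z_w^0,\qquad\tau_w^i=\min\{\tau_w^0,\sigma_w^i\}.\]
We bound their expectations over the clocks, with the convention $0\cdot\infty=0$. The main point is that the first round loses almost nothing, whatever the threshold.

\begin{lemma}\label{lem:first}
$y_w^1\,\E[\sigma_w^1]\le1+4\eta$.
\end{lemma}
\begin{proof}
Assume $y=y_w^1>0$, and put $a_u=\min\{z_u^0/y,1\}$ for $u\in N(w)$. Then $y\tau_u^0\le\xi_u/a_u$, and (C5) says that $\sum_ua_u\ge t_w$. Call $u$ \emph{heavy} if $a_u\ge\eta$, and \emph{light} if $\eta/\Delta\le a_u<\eta$. By the definition of $\xi_u$,
\[y\tau_u^0\le2\eta\quad\text{for heavy }u,\qquad y\tau_u^0\le\eta+\mathcal E_u/a_u\quad\text{for light }u.\]
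If at least $t_w$ friends are heavy, we are done. Otherwise there are $t_w-\ell$ heavy friends for some $\ell\ge1$. The friends that are neither heavy nor light contribute at most $\eta$ to $\sum_u a_u$, so the light ones contribute at least $\ell-\eta$.

For light $u$, the variables $\mathcal E_u/a_u$ are independent exponential clocks with rates $a_u<\eta$. After $j\le\ell-1$ of them have rung, the remaining total rate is at least $\ell-\eta-j\eta\ge\ell(1-\eta)$. By memorylessness, the time $\vartheta$ of the $\ell$-th ring has mean at most $1/(1-\eta)\le1+2\eta$. Finally, $y\sigma_w^1\le2\eta+\vartheta$.
\end{proof}

\begin{lemma}\label{lem:later}
$z_w^T\,\E[\tau_w^T]\le(1+2\eta)^2\Delta^{T-1}$.
\end{lemma}
\begin{proof}
Let $\kappa_i=\max_wz_w^i\E[\tau_w^i]$. Since $\xi_w\le2\eta^2$, we have $\kappa_0\le2\eta^2$. By (C4),
\begin{equation}\label{eq:split}
z_w^i\E[\tau_w^i]\le z_w^0\E[\tau_w^0]+y_w^i\E[\sigma_w^i]\le2\eta^2+y_w^i\E[\sigma_w^i].
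\end{equation}
Lemma \ref{lem:first} therefore gives $\kappa_1\le1+4\eta+2\eta^2$.

Now let $i\ge2$ and $y=y_w^i>0$, and put $a_u=\min\{z_u^{i-1}/y,1\}$. By (C5) we can scale $a$ down to a vector in $[0,1]^{N(w)}$ with sum exactly $t_w$. Such a vector is a convex combination of indicators of $t_w$-element sets. So there is a random $t_w$-element set $C\subseteq N(w)$, independent of the clocks, with $\Pr[u\in C]\le a_u$. Since $\sigma_w^i\le\sum_{u\in C}\tau_u^{i-1}$,
\[y\,\E[\sigma_w^i]\le\sum_{u\in N(w)}ya_u\E[\tau_u^{i-1}]\le\Delta\kappa_{i-1}.\]
With \eqref{eq:split} this gives $\kappa_i\le\Delta\kappa_{i-1}+2\eta^2$. As $\Delta\ge2$, it follows that $\kappa_T\le\Delta^{T-1}(\kappa_1+2\eta^2)\le\Delta^{T-1}(1+2\eta)^2$.
\end{proof}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg} runs in polynomial time and always defines a feasible policy $\Theta$. With probability at least $1-2^{-n}$ over line 1, its approximation factor is at most
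\[\frac{1+\eta}{1-\eta}\Big(1+(1+2\eta)^2\Delta^{T-1}\Lambda\Big)=\Delta^{T-1}\big(\ln\Delta+O(\ln^{2/3}\Delta)\big).\]
The implied constant is absolute, and $\Delta$ and $T$ may be part of the input.
\end{theorem}
\begin{proof}
Feasibility is Lemma \ref{lem:cost}. Put $\kappa=(1+2\eta)^2\Delta^{T-1}$. Fix a scenario in $\Omega$ and a user $w$ with $z=z_w^T>0$. She is in $A_T$ exactly when $s\ge\tau_w^T$, and $s$ is independent of the clocks. Jensen's inequality, Lemma \ref{lem:later} and $z\le1$ give
\begin{equation}\label{eq:jensen}
\Pr[w\in A_T]=\E\Big[\frac1{1+\Lambda\tau_w^T}\Big]\ge\frac1{1+\Lambda\kappa/z}\ge\frac z{1+\Lambda\kappa}.
\end{equation}
Sum over users and scenarios with the weights $\lambda_\omega$. By Lemma \ref{lem:relax}, $\hat f(\Theta)\ge\hat f(\Theta^*)/(1+\Lambda\kappa)$ for an optimal policy $\Theta^*$. Lemma \ref{lem:sample} transfers this inequality to $f$.
\end{proof}

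\section{A Matching Lower Bound}\label{sec:hard}
We next show that neither the logarithm nor the factor $\Delta$ per additional round can be avoided. In this section $m=1$, every coupon is redeemed, and thresholds are deterministic. An allocation is then just a seed set $U$, and it costs $|U|$.

Fix $T$ and, anew, a rational $\eta\in(0,1/20)$. Let $\Delta$ be sufficiently large in terms of both. Let $I$ be the set of integers in $[\ln^4\Delta,\ \Delta/\ln^4\Delta]$, and put
\[Q=\Delta^{T-1},\qquad H=\Delta/|I|\ge1,\qquad b=\Delta^{-T-1},\]
\[q=1-(1-2b)^2,\qquad\nu_t=\frac{b\Delta}{(1+3\eta)t}\quad(t\in I).\]
Since $q\le4b$, every $t\in I$ satisfies
\begin{equation}\label{eq:par}
q/\nu_t\le8/\ln^4\Delta,\qquad Q\nu_t\le1/\Delta.
\end{equation}
We start from a game as in Fact \ref{fact:game}, with $\zeta$ sufficiently small in terms of $T$, $\eta$ and $\Delta$. None of the parameters above depends on $\zeta$ or $R$.

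\subsection{Construction}
\paragraph{Sources.} Sources are users without friends. Each has a type $(v,X)$, where $v$ is a right vertex of the game and $X\subseteq[2R]$. There are $\Delta$ disjoint groups of sources. Each group has $\deg(v)\,b^{-2R}\mu_b(X)$ sources of type $(v,X)$, which is an integer. The total number of sources is $n_0=\Delta|E|b^{-2R}$. For a uniformly random source, $v$ is the right end of a uniform edge and $X\sim\mu_b$ independently.

\paragraph{A random gadget.} Choose $t\in I$ uniformly, and let $u$ be the left end of a uniform edge. The gadget has $Q$ users, called \emph{testers}, all with threshold $t$. They are generated independently given $(t,u)$. A tester first draws $Z\subseteq[R]$ from $\mu_{\nu_t}$. She then picks one friend from each group, independently given $Z$, as follows.

\emph{Step 1:} Keep each element of $Z$ with probability $q/\nu_t$, obtaining $Y$.

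\emph{Step 2:} Pick a uniform edge $e=(u,v)$ at $u$. Draw $X'\subseteq[2R]$ from $\mu_{2b}$ conditioned on $\pi_e(X')=Y$.

\emph{Step 3:} Keep each element of $X'$ with probability $1/2$, obtaining $X$. Pick a uniform source of type $(v,X)$ in the group.

When we average over $Z$, the set $Y$ has law $\mu_q$, which is also the image of $\mu_{2b}$ under $\pi_e$. Hence $X'\sim\mu_{2b}$ and $X\sim\mu_b$ for every $e$.

A set $U$ of sources \emph{triggers} a tester if it contains at least $t$ of her friends. It triggers the gadget if it triggers some tester. Let $P(U)$ be the probability that $U$ triggers a random gadget.

\subsection{Analysis of the Gadget}
\begin{lemma}\label{lem:yes}
In the YES case, some set $U$ of $bn_0$ sources has $P(U)\ge(1-7\eta)HbQ\ln\Delta$.
\end{lemma}
\begin{proof}
Let $L$ satisfy a $1-\zeta$ fraction of the edges. Let $U$ consist of the sources whose type $(v,X)$ has $L(v)\in X$, so that $|U|=bn_0$. Call $u$ \emph{good} if at least a $1-\eta$ fraction of its edges are satisfied. For $\zeta\le\eta^2$, the vertex $u$ of the gadget is good with probability at least $1-\eta$.

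Fix $t$, a good $u$, and a set $Z$ containing $L(u)$. If Step 2 picks a satisfied edge, then the friend lies in $U$ with probability
\[\frac q{\nu_t}\cdot\frac{2b}q\cdot\frac12=\frac{(1+3\eta)t}\Delta.\]
So the number of friends in $U$ is a sum of independent indicators with mean at least $(1-\eta)(1+3\eta)t\ge(1+\eta)t$. It is below $t$ with probability at most $e^{-\eta^2t/3}\le\eta$.

Since $\Pr[L(u)\in Z]=\nu_t$, each tester is triggered with probability at least $(1-\eta)\nu_t$. By independence and \eqref{eq:par}, the gadget is triggered with probability at least $(1-\eta)^2Q\nu_t$. Finally,
\[\E_t[\nu_t]=\frac{Hb}{1+3\eta}\sum_{t\in I}\frac1t\ge\frac{1-\eta}{1+3\eta}Hb\ln\Delta,\]
and $(1-\eta)^4/(1+3\eta)\ge1-7\eta$.
\end{proof}

\begin{lemma}\label{lem:no}
In the NO case, every set $U$ of sources has $P(U)\le(1+3\eta)H|U|/n_0+\eta b$.
\end{lemma}
\begin{proof}
Let $\phi_v(X)$ be the fraction of the sources of type $(v,X)$, over all groups, that lie in $U$. With $X'$ and $X$ as in Steps 2 and 3, define
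\[\psi_v(X')=\E[\phi_v(X)\mid X'],\qquad F_e(Y)=\E[\psi_v(X')\mid\pi_e(X')=Y].\]
Let $F_u$ be the average of $F_e$ over the edges at $u$, and let $a_u=\E_{Y\sim\mu_q}F_u(Y)$. Then $\E_u[a_u]=|U|/n_0$. Given $(t,u,Z)$, the number of a tester's friends in $U$ is a sum of independent indicators with mean $\Delta\,\E[F_u(Y)\mid Z]$.

Put $\delta=\Delta^{-2T-1}$. Apply Fact \ref{fact:mossel} to $(Y,Z)$ with $\epsilon'=\eta\delta/(2\Delta)$, for each $t\in I$, and let $\iota$ be the least of the resulting constants. Call $u$ \emph{influential} if $\max_j\Inf_j(F_u)>\iota$.

\emph{Few vertices are influential.} Expand $\phi_v$ in the orthonormal Fourier basis of $\mu_b$, and $\psi_v$ in that of $\mu_{2b}$. Since $\E[X_\ell-b\mid X']=(X'_\ell-2b)/2$, the coefficient of $\psi_v$ on a set $J$ is $\rho_0^{|J|}\hat\phi_v(J)$, where $\rho_0^2=\frac{1-2b}{2(1-b)}\le\frac12$. Therefore
\begin{equation}\label{eq:total}
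\sum_{\ell\in[2R]}\Inf_\ell(\psi_v)\le\sum_J|J|\,2^{-|J|}\hat\phi_v(J)^2\le1.
\end{equation}
For $e=(u,v)$ and $j\in[R]$, let $\psi'$ be $\psi_v$ averaged over the two coordinates in $\pi_e^{-1}(j)$. Then $\E[\psi'\mid\pi_e(X')=Y]$ does not depend on $Y_j$. Conditional expectation is a contraction, so
\begin{equation}\label{eq:proj}
\Inf_j(F_e)\le\E(\psi_v-\psi')^2\le\sum_{\ell\in\pi_e^{-1}(j)}\Inf_\ell(\psi_v).
\end{equation}
By \eqref{eq:total} we can label each $v$ at random so that it receives $\ell$ with probability at least $\Inf_\ell(\psi_v)$. Label each $u$ with a $j$ that maximizes $\Inf_j(F_u)$. By \eqref{eq:proj} and the convexity of $\Inf_j$, the expected fraction of satisfied edges at $u$ is at least $\Inf_j(F_u)$. As the game is a NO instance, the vertex $u$ of the gadget is influential with probability at most $\zeta/\iota$. We take $\zeta\le\iota\eta b/2$.

\emph{At the other vertices only the density matters.} Fix a vertex $u$ that is not influential. Fix $t\in I$ such that $r=t/\Delta$ satisfies $a_u\le(1-2\eta)r$. Let $G(Z)$ be the indicator of the event $\E[F_u(Y)\mid Z]\ge(1-\eta)r$, and let $g=\E G$. We claim that $g\le\delta$.

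Suppose not. By \eqref{eq:par}, the correlation of $Y_j$ and $Z_j$ is
\[\rho=\sqrt{\frac{q(1-\nu_t)}{\nu_t(1-q)}}\le\frac3{\ln^2\Delta}.\]
Also $(1-2\eta)rg\ge\Delta^{-2T-2}$ and $\epsilon'\le\eta rg/2$. Fact \ref{fact:mossel} and $1/(1+\rho)\ge1-\rho$ give
\begin{align*}
(1-\eta)rg\le\E[F_u(Y)G(Z)]&\le\big((1-2\eta)rg\big)^{1-\rho}+\epsilon'\\
&\le rg\Big((1-2\eta)e^{(6T+6)/\ln\Delta}+\frac\eta2\Big).
\end{align*}
This is false for large $\Delta$, which proves the claim.

When $G(Z)=0$, the Chernoff bound shows that the tester is triggered with probability at most $e^{-\eta^2t/3}\le\delta$. So, for this pair $(t,u)$, the gadget is triggered with probability at most $2Q\delta=2b/\Delta\le\eta b/2$.

\emph{Summing up.} For a given $u$, at most $a_u\Delta/(1-2\eta)$ values of $t$ violate $a_u\le(1-2\eta)t/\Delta$. They have total probability at most $(1+3\eta)Ha_u$. Averaging over $u$ and adding the two terms $\eta b/2$ proves the lemma.
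\end{proof}

\begin{theorem}\label{thm:hard}
For every $T\ge1$, every $\epsilon>0$ and all sufficiently large $\Delta$, it is NP-hard to approximate the optimum of \textbf{P.A} within $(1-\epsilon)\Delta^{T-1}\ln\Delta$. This holds with deterministic thresholds and a single coupon value that is always redeemed. Under majority rule the same holds with the factor $(1-\epsilon)(\Delta/2)^{T-1}\ln\Delta$.
\end{theorem}
\begin{proof}
A gadget is determined by its threshold and its lists of friends. There are at most $D=\Delta n_0^{Q\Delta}$ possibilities, a polynomial number, and their probabilities can be computed in polynomial time. Put
\[W=\lceil(D+n_0)/(\eta b)\rceil,\qquad M=2n_0+2Q(W+D).\]
The network contains the sources and $\lceil Wp\rceil$ copies of each gadget of probability $p$. A set $U$ of sources thus triggers between $WP(U)$ and $WP(U)+D$ copies.

In each copy, make the $Q$ testers the leaves of a complete $\Delta$-ary tree of depth $T-1$. An inner node has its children as friends, and has threshold $1$. For $T=1$ the root is the tester herself. Finally, replace the root by $M$ users with the same friends and threshold. At most $M-n_0$ users of the network are not roots. Set $B=bn_0$.

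In the YES case, seed the set of Lemma \ref{lem:yes}. All roots of a triggered copy are active after $T$ rounds, so
\[\OPT\ge(1-7\eta)MWHb\,Q\ln\Delta.\]

In the NO case, let a seed set $U$ consist of sources $U_0$ and other users $U_1$. A copy has an active user only if it is triggered by $U_0$ or meets $U_1$. Lemma \ref{lem:no}, together with $1+D\le\eta bW$ and $n_0\le W$, gives
\[\frac{\gamma(U)}M\le1+WP(U_0)+D+|U_1|\le WH\Big((1+3\eta)\frac{|U|}{n_0}+2\eta b\Big).\]
This bound is affine in $|U|$, so it can be averaged over any feasible policy. We obtain $\OPT\le(1+5\eta)MWHb$. The two cases differ by a factor of at least $(1-12\eta)Q\ln\Delta$, and $\eta$ is arbitrarily small.

For majority rule, add $\Delta$ users without friends, called hubs. Give every user other than the sources and hubs $\Delta-2t+1$ hubs as additional friends, where $t\le\Delta/2$ is her old threshold. She now has $2(\Delta-t)+1$ friends, and a majority of them is $t+(\Delta-2t+1)$. A majority thus requires $t$ of her old friends, and these suffice when all hubs are seeds. Raise the budget by $\Delta\le\eta bn_0$. The YES bound is unchanged. At most $M$ users are not roots, so the NO bound grows by a factor of at most $1+\eta$. Everyone has fewer than $2\Delta$ friends, which gives the last statement.
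\end{proof}

The value of a policy on these instances can be estimated by sampling. So no randomized polynomial-time algorithm finds policies within these factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Extensions: Distribution Cost and Return per Seed}
\subsection{Distribution Cost}
The extended model of \cite{tang} charges $a_v\ge0$ for sending a coupon to $v$, and bounds the total charge by $K$. If this bound is required in expectation, we add $\sum_va_vx_{v1}\le K$ to \textbf{P.B}. Lemmas \ref{lem:relax} and \ref{lem:cost} cover the new constraint. Hence Theorem \ref{thm:alg} holds unchanged, for any number of such budgets.

If the bound is required for every allocation, as in \cite{tang}, then a standard reduction (cf.\ \cite{agt}) rules out such a theorem. Given a graph, create a user for each vertex. For each edge create $K$ users whose friends are its two endpoints. Use majority rule, $T=m=1$, $p_v(1)=a_v=1$ and $B=n$. A set of at most $K$ seeds that spans $\ell$ edges has a cascade between $K\ell$ and $K(\ell+1)$. So the problem contains Densest $K$-Subgraph, up to a factor of $2$. Under ETH, the optimum of that problem cannot be approximated in polynomial time within $n^{1/(\log\log n)^c}$, for some constant $c$ \cite{man}. Theorem \ref{thm:alg} therefore depends on the freedom to run a large campaign with small probability.

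\subsection{Return per Seed}
In the \emph{Densest SWAMP} problem \cite{swamp,zhou} we are given a hypergraph on $n$ vertices whose hyperedges have size at most $k$. Each hyperedge $e$ has a nondecreasing reward function $g_e$ with $g_e(0)=0$. We seek a nonempty $U$ that maximizes the density $g(U)/|U|$, where $g(U)=\sum_eg_e(|e\cap U|)$.

\begin{theorem}\label{thm:swamp}
Densest SWAMP has a randomized polynomial-time algorithm with approximation factor $\ln k+O(\ln^{2/3}k)$. For every $\epsilon>0$ and all sufficiently large $k$, it is NP-hard to approximate within $(1-\epsilon)\ln k$.
\end{theorem}
\begin{proof}
We first give the algorithm, with $\eta$ and $\Lambda$ as in Algorithm \ref{alg} for $\Delta=k$. Write $g(U)=\sum_{e,t}\lambda_{et}\mathbf 1[|e\cap U|\ge t]$, where $\lambda_{et}=g_e(t)-g_e(t-1)\ge0$. Over variables in $[0,1]$, maximize $\sum_{e,t}\lambda_{et}y_{et}$ subject to
\[\sum_vx_v\le1,\qquad t\,y_{et}\le\sum_{v\in e}\min\{x_v,y_{et}\}.\]
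Let $U^*$ have the optimal density $g^*$, which we may assume is positive. Taking $x=\mathbf 1_{U^*}/|U^*|$ shows that the value of the program is at least $g^*$.

Let $U=\{v:\xi_v\le sx_v\}$. Lemma \ref{lem:cost} gives $\E|U|\le1$. Lemma \ref{lem:first} and the calculation \eqref{eq:jensen} give $\E g(U)\ge g^*/\alpha$, where $\alpha=1+(1+4\eta)\Lambda$. For fixed clocks, $U$ takes at most $n$ nonempty values as $s$ varies. Let $p$ be the probability that one of them has density at least $(1-\eta)g^*/\alpha$. Then
\[g^*/\alpha\le\E g(U)\le(1-\eta)(g^*/\alpha)\,\E|U|+p\,ng^*,\]
so $p\ge\eta/(n\alpha)$. Polynomially many draws of the clocks find such a set with high probability.

For the hardness, use the sources and the random gadget of Section \ref{sec:hard}, with $T=1$ and $\Delta=\lfloor k/3\rfloor$. A gadget is now a single tester. Add $n_1$ new vertices, split into blocks of size $2\Delta$, where $2\eta bn_0\le n_1\le3\eta bn_0$. This is possible because $bn_0\ge\Delta/b$. For each tester and each block, form a hyperedge from the block and the tester's friends. If the tester has threshold $t$, the hyperedge pays when at least $2\Delta+t$ of its vertices are chosen. Its payment is the probability of the tester divided by the number of blocks.

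In the YES case, take the set of Lemma \ref{lem:yes} and all new vertices. The density is at least $\frac{1-7\eta}{1+3\eta}\cdot\frac H{n_0}\ln\Delta$.

In the NO case, let $U$ consist of sources $U_0$ and new vertices $U_1$. A hyperedge pays only if $U_0$ triggers its tester and $U_1$ contains more than half of its block. By Lemma \ref{lem:no},
\[g(U)\le P(U_0)\min\Big\{1,\frac{2|U_1|}{n_1}\Big\}\le(1+3\eta)\frac{H|U_0|}{n_0}+\frac{2\eta b|U_1|}{n_1}\le(1+3\eta)\frac{H|U|}{n_0}.\]
The optimal densities in the two cases differ by a factor of $(1-O(\eta))\ln k$.
\end{proof}

\section{Conclusion}
We asked what can be done for coupon allocation when submodularity is dropped and the budget holds in expectation. For threshold cascades with a fixed number $T$ of rounds, the best polynomial-time factor is $(1+o(1))\Delta^{T-1}\ln\Delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and one linear program with a correlated rounding attains it. The guarantee is useful for short campaigns and says nothing when the number of rounds is unbounded. For majority rule with $T\ge2$ our bounds differ by the constant $2^{T-1}$, and we leave that constant open.

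\end{document}
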